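# Tropical Rank and the Complexity of the Production-Transportation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Production-Transportation problem (*PTP*), $m$ sources with a joint concave production cost supply $n$ sinks at linear transportation costs. We determine how far its known polynomial classes can be enlarged when the production cost is an arbitrary concave function given by an evaluation oracle. On a class of real cost matrices closed under taking submatrices, (*PTP*) is strongly polynomial if and only if the tropical rank is bounded. For matrices of tropical rank at most a fixed $r\ge2$, with $m,n\ge r$, we find three worst-case orders. The number of evaluations needed is $\Theta(m^rn^{r-1})$. For symmetric production costs, its maximum over all $m$ is $\Theta(n^{r-1})$. The largest number of affine pieces of the parametric transportation problem, for given $m+n$, is $\Theta((m+n)^{\lfloor 3(r-1)/2\rfloor})$.

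**Keywords:** Production-Transportation problem, concave minimization, parametric linear programming, tropical rank, lower bounds

A concave minimization problem is tractable when a short list of points is known to contain an optimum. For (*PTP*), such a list is given by the breakpoints of the transportation cost as a function of the supplies. We study which cost matrices keep this list short.

Hochbaum and Hong [HH93] proved that (*PTP*) is *NP*-hard and gave three polynomial classes: identical costs in rows or columns, a fixed number of sinks, and a fixed number of sources with the Monge property. Their algorithm for the last class lists the sub-domains on which the transportation cost is affine, and then their vertices. They asked how many breakpoints there are and whether the algorithms can be improved. Tuy, Ghannadan, Migdalas and Värbrand [TGMV96] removed the Monge assumption for a fixed number of sources. The numbers of breakpoints and sub-domains of a generic matrix are also known [BR84, DS04], and are exponential when $m=n$.

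All these polynomial classes have bounded *tropical rank* [DSS05], which is the order of the largest square submatrix with a unique optimal assignment. We show that this condition is the exact limit for classes closed under submatrices. Bounded rank gives a strongly polynomial algorithm, while *every* matrix of rank $r$ forces $2^r-2$ evaluations. A more restrictive notion of rank was used for the maximum traveling salesman problem in [BJWW98].

Most of the paper concerns the precise cost of rank $r$. For symmetric production costs, the number of evaluations can be bounded independently of the number of sources. For the number of sub-domains, the best earlier bound we know is $O((mn)^{r-1})$. It follows from a theorem of Eppstein and Löffler [EL13], since the bounded faces of the dual transportation polyhedron have dimension at most $r-1$ [DS04, DSS05]. When $m=n$ that bound has exponent $2(r-1)$, while repeating the rows of a generic $r\times n$ matrix gives exponent $r-1$. We construct matrices with exponent $\lfloor3(r-1)/2\rfloor$ and prove a matching upper bound.

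Section 1 fixes the notation, and Section 2 characterizes the polynomial classes. Symmetric costs are treated in Section 3 and sub-domains in Section 4. Section 5 lists open problems.

## 1. The Problem and the Tropical Rank

Let $I$ be a set of $m$ sources and $J$ a set of $n$ sinks. The costs $C=(c_{ij})$ are finite real numbers, and the demands $b_j$ are positive with sum $B$. On $D=\{\alpha\ge0:\sum_i\alpha_i=B\}$ define

$$z(\alpha)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_jx_{ij}=\alpha_i,\ \sum_ix_{ij}=b_j,\ x\ge0\Big\}.$$

For a real-valued concave function $g$, the problem is

$$(PTP)\qquad \min_{\alpha\in D}\ g(\alpha)+z(\alpha).$$

An algorithm knows $C$ and $b$, and learns about $g$ by evaluating it. Constants in asymptotic notation depend only on $r$.

The *sub-domains* are the maximal polytopes on which $z$ is affine, and the *breakpoints* are their vertices. Their numbers are denoted $M(C)$ and $N(C)$. Since $g+z$ is concave on each sub-domain, some breakpoint is optimal.

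A *potential* is a pair $(p,v)$ with $v_j-p_i\le c_{ij}$ for all $i,j$. Its *tight graph* is the bipartite graph on $I\cup J$ formed by the pairs where equality holds. A *dual vertex* is a potential with a connected tight graph, taken up to adding one constant to all coordinates.

An assignment $\sigma:J\to I$ is *supported* by prices $p$ if $\sigma(j)$ is the unique minimizer of $c_{ij}+p_i$ for every $j$. Its supply vector is $\alpha^\sigma_i=\sum_{\sigma(j)=i}b_j$. The next lemma is standard (compare [BR84, DS04]).

**Lemma 1.1:** (i) The sub-domains correspond bijectively to the dual vertices.

(ii) The map $\sigma\mapsto\alpha^\sigma$ is a bijection from the supported assignments to the breakpoints.

(iii) A supported assignment is determined by the numbers $|\sigma^{-1}(i)|$.

**Proof:** (i) By duality, $z$ is the maximum of the functions $b\cdot v-\alpha\cdot p$ over the dual vertices. These functions are distinct on $D$. Given a dual vertex, meet the demands by a flow that is positive exactly on its tight edges. By connectivity, all nearby supply vectors in $D$ can also be routed on those edges. So its function equals $z$ on a relatively open set.

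(ii) The breakpoints are the points that uniquely minimize $z(\alpha)+p\cdot\alpha$ for some $p$. The minimizers arise by serving each sink from its cheapest sources at prices $p$. Thus the minimizer is unique exactly when $p$ supports some $\sigma$. In that case $\sigma$ is the only optimal shipment for $\alpha^\sigma$, so $\alpha^\sigma$ determines $\sigma$.

(iii) Apply (ii) with unit demands. □

In particular, $M(C)$ and $N(C)$ do not depend on $b$.

A square matrix is *tropically nonsingular* if its assignment problem has a unique optimum. The *tropical rank* of $C$, called simply its rank below, is the largest order of such a submatrix. A sequence of edges $(i_1,j_1),\ldots,(i_k,j_k)$ of a bipartite graph is *triangular* if $(i_h,j_l)$ is a non-edge whenever $h<l$.

**Lemma 1.2:** Let $C$ have rank $r$.

(i) The largest number of sources used by a supported assignment is $r$.

(ii) A triangular sequence in a tight graph has at most $r$ edges.

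**Proof:** (i) The sources used, with one assigned sink for each, form a nonsingular submatrix. Conversely, take a nonsingular submatrix. Strict complementary slackness gives prices at which each of its columns strictly prefers its assigned row. Give all other sources very high prices, and perturb to remove ties.

(ii) The sequence is the only perfect matching of tight edges in its submatrix. Hence it is the unique optimal assignment there. □

The rank is at most $\min\{m,n\}$, and identical costs in rows or columns give rank 1. If all goods pass through $r$ depots, so that $c_{ij}=\min_{h\le r}(c'_{ih}+c''_{hj})$, the rank is at most $r$. Bounded rank is more general still: identity matrices have rank 2, but need unboundedly many depots [DSS05].

## 2. The Limit of the Polynomial Classes

### 2.1 A lower bound for every cost matrix

We use the usual adversary argument of hiding a small dent in the objective.

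**Theorem 2.1:** Fix $C$ and $b$. Then $N(C)$ evaluations suffice to solve (*PTP*). In the worst case over concave $g$, a deterministic algorithm needs at least $N(C)-1$ evaluations. A randomized algorithm with success probability $2/3$ needs at least $\frac23N(C)-1$.

**Proof:** Evaluating $g$ at all breakpoints suffices. For each supported $\sigma$, choose supporting prices $p$ and let $\phi=\min_D(z(\alpha)+p\cdot\alpha)$. Define the concave function

$$g_\sigma(\alpha)=\min\{-z(\alpha),\ p\cdot\alpha-\phi-\epsilon\}.$$

Then $g_\sigma+z$ is negative on $U_\sigma=\{\alpha\in D:z(\alpha)+p\cdot\alpha<\phi+\epsilon\}$ and zero elsewhere. As $\epsilon$ decreases to 0, the set $U_\sigma$ shrinks to $\alpha^\sigma$. Fix $\epsilon>0$ so that these sets are disjoint.

Take an algorithm with at most $q$ evaluations, fix its random bits, and run it on $g=-z$. Its queries and its output meet at most $q+1$ of the sets $U_\sigma$. For every other $\sigma$, it runs identically on $g_\sigma$ and returns a non-optimal point. Averaging over $\sigma$ gives both bounds. □

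**Remark:** Queries outside $D$ do not help, since these functions can be extended to the nonnegative orthant by positive homogeneity. Adding a large multiple of $\sum_i\alpha_i$ then makes them nonnegative and nondecreasing.

### 2.2 The polynomial classes

**Theorem 2.2:** If $C$ has rank $r$, then

$$2^r-1\ \le\ N(C)\ \le\ \sum_{k=1}^r\binom mk\binom{n-1}{k-1}.$$

For all $m,n\ge r$, some matrix of rank $r$ with the Monge property has $N(C)\ge\lfloor m/r\rfloor^r\binom{n-1}{r-1}$.

**Proof:** The upper bound follows from Lemmas 1.1(iii) and 1.2(i). For the lower bound, take a supported assignment using $r$ sources and any nonempty subset $S$ of them. Raise all prices outside $S$ to very high values and perturb. The resulting assignment uses exactly $S$.

For the example, start with $c_{hj}=-hj$ for $1\le h\le r$, $1\le j\le n$. Given integers $0<t_1<\cdots<t_{r-1}<n$, prices with $p_{h+1}-p_h=t_h+\frac12$ support the assignment that cuts the sinks into intervals after $t_1,\ldots,t_{r-1}$. Now repeat each row at least $\lfloor m/r\rfloor$ times. Any copy of row $h$ can serve the $h$-th interval. The rank remains $r$, and with copies listed consecutively the north-west corner order is a Monge sequence. □

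Thus the worst-case number of evaluations at rank $r\ge2$ is $\Theta(m^rn^{r-1})$.

**Corollary 2.3:** For a class of real matrices closed under taking submatrices, the following are equivalent:

(i) the tropical rank is bounded on the class;

(ii) (*PTP*) with arbitrary concave $g$ is strongly polynomial on the class, counting an evaluation as one operation;

(iii) a number of evaluations polynomial in $m+n$ suffices on the class.

**Proof:** Suppose the rank is at most $r$. List the nonnegative integer supply vectors with sum $n$ and at most $r$ positive entries. For each, find an optimal assignment for unit demands. By the proof of Lemma 1.1(ii), this list of $O(m^rn^{r-1})$ assignments contains all supported ones. Evaluate each with the true demands and keep the best. So (i) implies (ii), which implies (iii).

If the rank is unbounded, the class contains nonsingular $r\times r$ matrices for arbitrarily large $r$. These need $2^r-2$ evaluations, so (iii) fails. □

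### 2.3 Quadratic production costs

Large rank is also an obstacle when $g$ is explicit.

**Theorem 2.4:** Suppose that a nonsingular rational $r\times r$ member of a class can be constructed in time polynomial in $r$. Then (*PTP*) is *NP*-hard on the class, even with unit demands and concave quadratic $g$.

**Proof:** We reduce from **MAX CUT** on a graph $H$ with $r/3$ nodes. Constants added to rows can be absorbed in $g$, and constants added to columns only shift the objective. Using a strictly complementary potential, we may therefore assume $c_{jj}=0$ and $c_{ij}>0$ for $i\ne j$.

Let $\gamma_j=\min_{i\ne j}c_{ij}$ be attained at $i=\nu(j)$. The graph with edges $\{j,\nu(j)\}$ has at most one cycle per component, so it is easily 3-colored. This gives a set $V$ of $r/3$ indices with $\nu(V)\cap V=\emptyset$. Identify $V$ with the nodes of $H$, and put

$$Q(\alpha)=\sum_{ij\in H}(\alpha_i-\alpha_j)^2,\qquad g(\alpha)=\sum_{j\in V}\gamma_j(\alpha_j-1)-\epsilon Q(\alpha),\qquad \epsilon=\frac{\min_j\gamma_j}{2r^2}.$$

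The transportation cost is at least $\sum_{V}\gamma_j(1-\alpha_j)^+$. Hence the objective is at least

$$\sum_{j\in V}\gamma_j(\alpha_j-1)^+-\epsilon Q(\alpha).$$

This bound is attained for any prescribed $\alpha_V\in[0,1]^V$: let $\nu(j)$ supply the deficit of each sink $j\in V$, and serve the other sinks on the diagonal. The partial derivatives of $Q$ are at most $2r^2$ on $[0,r]^V$, so truncating the coordinates at 1 does not increase the bound. The optimum is therefore $-\epsilon\max_{[0,1]^V}Q$. By convexity of $Q$, this is $-\epsilon$ times the size of a maximum cut. □

## 3. A Tight Bound for (PTP) with Symmetric Production Cost

If $g$ is symmetric, $g(\alpha^\sigma)$ depends only on the partition of the sinks induced by $\sigma$.

**Theorem 3.1:** Fix $r\ge2$. The supported assignments of a matrix of rank at most $r$ induce $O(n^{r-1})$ partitions of the sinks, for any number of sources. Hence $O(n^{r-1})$ evaluations suffice for symmetric $g$. For some matrices with $r$ rows, $\Omega(n^{r-1})$ evaluations are necessary for symmetric $g$.

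Face counts of this order for tropical linear spaces are studied by Speyer [Spe08]. Our proof needs only closure under minima. Its induction is the deletion and contraction scheme familiar from matroids and from Sauer's lemma [Sau72].

### 3.1 Maximal partitions

Call $P\subseteq\mathbf R^J$ a *cone* if it is closed under coordinatewise minima and under adding a constant to all coordinates. In a list of vectors, one *wins* at $j$ if its $j$-th coordinate is strictly the smallest. The cone has *rank at most $r$* if it has no list of $r+1$ vectors each of which wins somewhere. A partition $\pi$ of $J$ is *realized* if there are $x^A\in P$, for $A\in\pi$, such that $x^A$ wins on $A$. A realized partition is *maximal* if no proper refinement is realized.

The rows of a matrix of rank at most $r$ generate a cone of rank at most $r$. Indeed, a vector winning at $j$ can be replaced by the shifted row that attains its $j$-th coordinate. Partitions induced by supported assignments are realized in this cone.

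**Lemma 3.2:** If $\pi$ is maximal and $\pi'\ne\pi$ is realized, then some block of $\pi$ is properly contained in a block of $\pi'$.

**Proof:** Let $(x^A)$ and $(y^{A'})$ realize the two partitions, and let $\delta=\min_{A'}y^{A'}-\min_Ax^A$. After adding small generic constants to the vectors, each level set of $\delta$ lies in one block of $\pi$ and in one block of $\pi'$. List the level sets $Z_1,Z_2,\ldots$ by increasing value. Let $Z_t$ be the first that is not a block of both partitions.

Choose $\lambda$ just above the value on $Z_t$. Among all the vectors $x^A$ and $y^{A'}-\lambda$, the winning sets are $Z_1,\ldots,Z_t$ and the nonempty remainders of the blocks of $\pi$. This partition refines $\pi$, so it equals $\pi$. Thus $Z_t$ is a block of $\pi$. It lies in a block of $\pi'$ and differs from that block. □

**Lemma 3.3:** There are at most $(n(1+\ln n))^{k-1}$ maximal partitions with $k$ blocks.

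**Proof:** Fix a sink $j_1$, and order the blocks of each partition so that the first contains $j_1$. Fix the block sizes $s_1,\ldots,s_k$. Each partition has $s_2\cdots s_k$ choices of representatives $(j_2,\ldots,j_k)$ for its other blocks. By Lemma 3.2, two different maximal partitions with these sizes cannot share a choice. So there are at most $n^{k-1}/(s_2\cdots s_k)$ of them. Sum over $s_2,\ldots,s_k$. □

### 3.2 Deletion and contraction

Let $F(n,r)$ be the largest number of realized partitions with exactly $r$ blocks, over cones of rank at most $r$ on $n$ coordinates.

**Lemma 3.4:** For $n,r\ge2$, we have $F(n,r)\le F(n-1,r)+r^2F(n-1,r-1)$.

**Proof:** Fix $e\in J$. Let $K$ consist of those $w\in P$ such that, for every $j\ne e$, some $u\in P$ satisfies

$$u\ge w,\qquad u_e=w_e,\qquad u_j>w_j.$$

Let $P'$ and $P''$ be obtained from $P$ and $K$ by dropping coordinate $e$. Clearly $P'$ is a cone of rank at most $r$.

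**Claim 1:** $P''$ is a cone of rank at most $r-1$.

If $u,u'$ serve for $w,w'$ at $j$, then $\min(u,u')$ serves for $\min(w,w')$. So $P''$ is a cone. Suppose $w^1,\ldots,w^r\in K$ win at $j_1,\ldots,j_r\ne e$. Say $w^1$ attains their minimum at $e$, and take $u$ for $w^1$ and $j_1$. For small $\epsilon$, the added vector $u-\epsilon$ wins at $e$, and each $w^h$ still wins at $j_h$. This contradicts the rank of $P$.

**Claim 2:** Suppose $x^1,\ldots,x^r\in P$ realize a partition $\{A_1,\ldots,A_r\}$ of $J-e$, and exactly $x^1,x^2$ attain the minimum at $e$. Then $\{A_1\cup A_2,A_3,\ldots,A_r\}$ is realized in $P''$.

Let $w=\min_hx^h$ and take $\epsilon$ small. The partition is realized by $\min(w,x^1-\epsilon,x^2-\epsilon)$ and the vectors $\min(w,x^h-\epsilon)$ for $h\ge3$. At each $j\ne e$, at least one of $x^1,x^2$ exceeds $w$. Hence the first vector is in $K$, using $u=x^1-\epsilon$ or $x^2-\epsilon$. The others are in $K$, using $u=x^1$ or $x^2$. This proves the claim.

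We now count the realized partitions of $J$ with $r$ blocks. Suppose $\{e\}$ is a block, won by $x^1$. The vectors $\min(w,x^h-\epsilon)$ for $h\ge2$ are in $K$, using $u=x^1$, and they realize the other blocks. So there are at most $F(n-1,r-1)$ such partitions.

Every other partition extends an $r$-block partition $\pi$ realized in $P'$, by adding $e$ to a block. There are at most $F(n-1,r)$ choices of $\pi$, each with at most $r$ extensions. It remains to show that at most $(r-1)F(n-1,r-1)$ of them have more than one.

Let $(x^h)$ and $(y^h)$ realize two extensions of $\pi$, indexed by the blocks of $\pi$. For every $\lambda$, the vectors $\min(x^h,y^h+\lambda)$ realize $\pi$ on $J-e$. The winner at $e$ changes as $\lambda$ varies, so for some $\lambda$ the minimum at $e$ is tied. By slightly raising other vectors, we may assume that exactly two tie, say those of $A_1$ and $A_2$. Then $e$ can be added to either of these blocks. Claim 2 gives an $(r-1)$-block partition realized in $P''$, in which we mark $A_1\cup A_2$.

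This marked partition determines $\pi$. Otherwise, let $\{A_1',A_2'\}$ be a different split of the marked block obtained in the same way. After renaming, $A_1$ meets both $A_1'$ and $A_2'$, and $A_2$ meets $A_2'$. Then each of $A_1,\ A_2+e$ meets each of $A_1'+e,\ A_2'$. The two corresponding partitions of $J$ are realized and agree in their other blocks. They have $r$ blocks and so are maximal, contrary to Lemma 3.2. □

**Proof of Theorem 3.1:** We have $F(n,1)=1$, and $F(1,r)=0$ for $r\ge2$. So Lemma 3.4 gives $F(n,r)=O(n^{r-1})$. By Lemma 3.3, the maximal partitions with fewer blocks also number $O(n^{r-1})$. Every realized partition is one of the $O(1)$ coarsenings of a maximal one. This proves the upper bound.

For the lower bound, take the $r\times\lfloor n/r!\rfloor$ matrix $(-hj)$. Place its $r!$ row permutations side by side, pad with zero columns, and use unit demands. Then $z$ is symmetric. Supported assignments of a set of columns extend to all columns by perturbing the prices, so $N(C)=\Omega(n^{r-1})$.

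In the proof of Theorem 2.1, replace $g_\sigma$ by its minimum over all permutations of the coordinates. This function is symmetric and concave, and differs from $-z$ only near the orbit of $\alpha^\sigma$. There are at least $N(C)/r!$ orbits, and the same argument applies. □

## 4. A Tight Bound on the Number of Sub-domains

**Theorem 4.1:** Fix $r\ge2$. The maximum of $M(C)$, over matrices of rank at most $r$ with $m+n\le L$, is $\Theta(L^{\lfloor3(r-1)/2\rfloor})$.

The lower bound applies to any method that lists the sub-domains. By Lemma 1.1(i), we may count dual vertices instead.

### 4.1 An example

Write $w_{ij}=-c_{ij}$ and $u_j=-v_j$. The constraints on a potential become $p_i+u_j\ge w_{ij}$, and optimal assignments maximize the total *profit* $w$. Let $q\ge2$.

A *large gadget* has sources $s_t,o_t$ and sinks $s_t',o_t'$ for $1\le t\le q$. Its nonzero profits are

$$w(s_t,o'_y)=y,\qquad w(o_x,s'_t)=x,\qquad w(s_t,s'_\tau)=3q\quad(t\ne\tau).$$

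A *small gadget* has one source and $q$ sinks, with profits $1,\ldots,q$.

Take $\lfloor(r-1)/2\rfloor$ disjoint large gadgets, and one small gadget if $r$ is even. Add a source $0$ and a sink $0$. All unspecified profits are zero. Then $m+n=O(q)$.

**Lemma 4.2:** This matrix has rank at most $r$ and at least $q^{\lfloor3(r-1)/2\rfloor}$ dual vertices.

**Proof:** Consider the unique optimal assignment of a nonsingular submatrix. It has at most one entry of profit zero, since two such entries could be exchanged without loss. It has at most one entry in the small gadget. For the rank bound, it suffices to exclude three positive entries in one large gadget.

There is at most one entry of the form $(s,o')$, since two could be exchanged. If $(s_t,o')$ is an entry, every positive $(s,s')$ entry has sink $s'_t$, since otherwise the two sources could be exchanged. Symmetrically, there is at most one entry $(o,s'_\tau)$, and it forces every positive $(s,s')$ entry to have source $s_\tau$. Two cases remain.

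- All three entries have the form $(s,s')$. Each row of their $3\times3$ submatrix then has at least two profits $3q$. This gives an alternating cycle and a second optimum.
- The entries are $(s_t,o'_y)$, $(o_x,s'_\tau)$ and $(s_\tau,s'_t)$, with $t\ne\tau$. Replacing the first two by $(s_t,s'_\tau)$ and $(o_x,o'_y)$ raises their profit from $x+y$ to $3q$.

Both are impossible, so the rank is at most $r$.

To construct dual vertices, put $p_0=u_0=0$. In each large gadget, independently choose $t,\xi,\eta\in\{1,\ldots,q\}$. For $\tau\ne t$ set

$$p(s_t)=\eta,\qquad u(o'_y)=(y-\eta)^+,\qquad u(s'_\tau)=3q-\eta,$$
$$u(s'_t)=\xi,\qquad p(o_x)=(x-\xi)^+,\qquad p(s_\tau)=3q-\xi.$$

All values are nonnegative, and $p(s_\tau),u(s'_\tau)\ge2q$. The constraints involving $s_t$ or $s'_t$ hold by construction, and these bounds give all the others.

In the tight graph, source $0$ is adjacent to sink $0$ and to $o'_y$ for $y\le\eta$. The source $s_t$ is adjacent to $o'_y$ for $y\ge\eta$ and to every $s'_\tau$. So these nodes are all connected to source $0$. Symmetrically, the other nodes of the gadget are connected to sink $0$.

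In the small gadget, choose $\eta\in\{1,\ldots,q\}$ and set $p=\eta$, $u_y=(y-\eta)^+$. The whole tight graph is connected, and different choices give different dual vertices. There are $q^3$ choices per large gadget and $q$ for the small one. □

### 4.2 The structure of a dual vertex

Let $G$ be the tight graph of a dual vertex. A *layering* is an ordered partition of its nodes into layers $I_h\cup J_h$, $h=1,\ldots,k$, with two properties: each layer contains an edge, and no edge joins $I_h$ to $J_l$ for $l>h$. One edge from each layer gives a triangular sequence, so $k\le r$.

Draw an *arc* $h\to l$ if $h\ne l$ and some edge joins $I_h$ to $J_l$. The arcs form an acyclic digraph. An arc $h\to l$ is

- *direct* if there is no other directed path from $h$ to $l$;
- *source-covering* if every source in $I_h$ has a neighbor in $J_l$;
- *sink-covering* if every sink in $J_l$ has a neighbor in $I_h$.

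Contracting a direct arc creates no cycle. Hence the layers can be reordered into a layering in which its two ends are consecutive.

**Lemma 4.3:** $G$ has a layering whose layers are complete bipartite and are connected by a spanning tree of direct arcs. Each arc of the tree is source-covering or sink-covering, or both.

**Proof:** Take a layering with the largest number of layers. If a source has no neighbor in its layer, move it to the highest layer containing a neighbor. If a sink has none, move it to the lowest such layer. These moves preserve the layering and lose no edge inside a layer. So we may assume that every node has a neighbor in its own layer.

Suppose a layer contains a non-adjacent source $i$ and sink $j$. Split it into a lower part, consisting of $i$ and its neighbors in the layer, and an upper part containing the rest. The upper part contains an edge at $j$. This gives one more layer, a contradiction. So the layers are complete bipartite.

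Since $G$ is connected, the direct arcs contain a spanning tree. Let $h\to l$ be a direct arc, and make its ends consecutive. Suppose $i^*\in I_h$ has no neighbor in $J_l$, and $j^*\in J_l$ has no neighbor in $I_h$. Replace the two layers by the following three, from lowest to highest:

$$\{i^*\}\cup J_h,\qquad (I_h-i^*)\cup(J_l-j^*),\qquad I_l\cup\{j^*\}.$$

The middle one contains an edge defining the arc. We again have a layering with one more layer, a contradiction. □

Fix such a layering and tree for every dual vertex. Its *shape* consists of $k$, the tree, and the covering properties of each tree arc. There are $O(1)$ shapes. Let $a$ be the number of tree arcs that are not source-covering, and $a'$ the number that are not sink-covering. By Lemma 4.3, $a+a'\le k-1$.

Transposing $C$ replaces $(p,v)$ by $(-v,-p)$, reverses the layers and arcs, and exchanges $a$ with $a'$. A *witness* for an arc $h\to l$ is a source $i\in I_h$ with a neighbor in $J_l$. It satisfies

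$$\max_{j\in J_h}(v_j-c_{ij})=\max_{j\in J_l}(v_j-c_{ij}).\tag{4.1}$$

### 4.3 The upper bound

The first estimate counts representatives, in the spirit of Clarkson and Shor [CS89]. We apply it to both $C$ and its transpose.

**Lemma 4.4:** The number of dual vertices of a given shape is $O(L^{k-1+(a+a')/2}\log^{2k}L)$.

**Proof:** Fix powers of two $S_h,T_h$. Let $X$ be the number of dual vertices of this shape with $S_h\le|J_h|<2S_h$ and $T_h\le|I_h|<2T_h$. There are at least $X\prod_hT_h$ pairs consisting of such a vertex and representatives $i_h\in I_h$.

Encode a pair by the representatives, the sizes $|J_h|$, and a witness for each of the $a$ arcs that are not source-covering. We show that the code determines the pair.

Assigning $J_h$ to $i_h$ is supported by prices $p_{i_h}+\epsilon h$, with very high prices elsewhere. By Lemma 1.1(iii), the sizes therefore determine the sets $J_h$. Row $i_h$ determines $v$ on $J_h$ up to a constant. Every tree arc has a known witness, since $i_h$ serves for a source-covering arc leaving $h$. So (4.1) determines $v$ up to one constant. Finally, $p_i=\max_j(v_j-c_{ij})$.

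The sizes sum to $n$, and the largest $S_h$ exceeds $n/(2k)$. Hence there are at most $(2k/n)\prod_hS_h$ size vectors. This gives the first inequality below, and transposition gives the second:

$$X\le\frac{2k\,m^{k+a}}{n}\prod_h\frac{S_h}{T_h},\qquad X\le\frac{2k\,n^{k+a'}}{m}\prod_h\frac{T_h}{S_h}.$$

Multiplying them yields $X\le2kL^{k-1+(a+a')/2}$. There are $O(\log^{2k}L)$ choices of the $S_h,T_h$. □

The shapes for which this estimate is largest need a second argument.

**Lemma 4.5:** Let $C$ have rank at most $r$. A shape with $k=r$ and $a+a'\ge r-2$ has $O(n^{r-1}m^a)$ dual vertices.

**Proof:** The ordered partition $(J_1,\ldots,J_r)$ comes from a supported assignment, so Theorem 3.1 leaves $O(n^{r-1})$ choices for it. Record also a witness for each of the $a$ arcs that are not source-covering. It suffices to show that these data determine the vertex.

Let $(p,v)$ and $(p',v')$ have the same shape and data. Denote their tight graphs by $G,G'$ and their source layers by $I_h,I'_h$. Put $\delta_j=v'_j-v_j$.

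**Claim 1:** For any $\lambda$, take a triangular sequence in $G$ whose sinks have $\delta_j>\lambda$, and one in $G'$ whose sinks have $\delta_j<\lambda$. Their total length is at most $r$.

The coordinatewise minimum of $(p,v)$ and $(p'-\lambda,v'-\lambda)$ is a potential. On an edge of $G$ we have $p'_i-p_i\ge\delta_j$, and on an edge of $G'$ the reverse inequality holds. So this minimum equals $(p,v)$ on the nodes of the first sequence, and $(p'-\lambda,v'-\lambda)$ on those of the second. No pair with one node from each sequence is tight, because the sink's value is strictly below its value in the potential that the source follows. The concatenation is thus triangular, and Lemma 1.2(ii) applies.

**Claim 2:** $\delta$ is constant on each $J_h$.

Otherwise, choose $\lambda$ between two values of $\delta$ on $J_h$ and different from all values of $\delta$. Pick a sink of $J_h$ on each side of $\lambda$, and one sink from every other layer. Join each to a source of its layer, in $G$ if $\delta_j>\lambda$ and in $G'$ otherwise. These $r+1$ edges contradict Claim 1.

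Write $d_h$ for the value of $\delta$ on $J_h$.

**Claim 3:** If a tree arc $h\to l$ is not sink-covering, then $d_h=d_l$.

Otherwise, exchanging the two vertices if necessary, choose $\lambda$ with $d_h<\lambda<d_l$ and different from all values of $\delta$. In $G'$, take one edge from each layer with value below $\lambda$. This includes layer $h$.

In $G$, reorder the layers so that $l$ and $h$ are consecutive, and take one edge from each layer with value above $\lambda$. Let $(i,j)$ be an edge from $I_h$ to $J_l$. Let $j^*\in J_l$ have no neighbor in $I_h$, and let $i^*\in I_l$. Replace the edge of layer $l$ by $(i,j),(i^*,j^*)$, in this order. The sequence remains triangular, and the total length is $r+1$. This contradicts Claim 1.

If a tree arc is not source-covering, its common witness gives $d_h=d_l$ by (4.1). Since $a+a'\ge r-2$, at most one tree arc $h\to l$ remains, and it is source-covering. Suppose $d_h\ne d_l$ on this arc, say $d_h<d_l$. These are then the only two values of $\delta$.

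Take $i\in I'_h$. Its neighbors in $G'$ are the maximizers of $v'_j-c_{ij}$. They include $J_h$ and lie in $J_1\cup\cdots\cup J_h$. Its neighbors in $G$ are the maximizers of $v'_j-c_{ij}-\delta_j$, which are exactly its neighbors in $G'$ with $\delta_j=d_h$. So in $G$ the highest layer containing a neighbor of $i$ is $h$, which means $i\in I_h$. But $i$ has no neighbor in $J_l$, although the arc is source-covering.

This contradiction shows that $\delta$ is constant, and the two dual vertices coincide. □

**Proof of Theorem 4.1:** Lemma 4.2 gives the lower bound. For the upper bound, consider each shape.

If $k=r$ and $a+a'\ge r-2$, apply Lemma 4.5 to $C$ or to its transpose. Since $\min\{a,a'\}\le\lfloor(r-1)/2\rfloor$, there are $O(L^{\lfloor3(r-1)/2\rfloor})$ vertices of this shape.

For every other shape, $k-1+(a+a')/2\le(3r-5)/2$. This is strictly less than $\lfloor3(r-1)/2\rfloor$, so Lemma 4.4 suffices. □

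## 5. Open Problems

Corollary 2.3 concerns arbitrary concave costs. Separable costs allow more polynomial classes. For example, the matrices $(-ij)$ have unbounded rank, but their supported assignments cut the sinks into intervals, so dynamic programming applies. Which classes closed under submatrices are polynomial for separable $g$?

For separable $g$ and rank at most $r$, Theorem 3.1 shows that $O(mn^{r-1})$ evaluations of the one-variable terms suffice. We have not proved a matching lower bound.

Theorem 4.1 is tight as a function of $m+n$. It does not give the order of the largest $M(C)$ when $m$ and $n$ grow at different rates.
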